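\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Explicit sensing matrices for block sparse signals with the restricted isometry constants of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, in deterministic polynomial time, an $m\times n$ matrix in which any $K$ column blocks of length $d$ have all their singular values within $\sqrt{Kd/m}+\eps$ of $1$. Up to $\eps$, this is what a Gaussian matrix achieves on a single support. The result holds at any fixed undersampling ratio $m/n$, once $d$ exceeds a fixed power of the number of blocks. In this regime $(2+\eps)Kd$ explicit measurements determine all block $K$-sparse signals stably, and the factor $2$ is optimal. The proof rests on a deterministic version of the strong convergence theorem of Haagerup and Thorbj\o rnsen: we give explicit matrices of size polynomial in $k$ that obey the spectral bounds of a free semicircular system for all $k\times k$ matrix coefficients simultaneously.
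\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 94A12, 15B52, 46L54, 68W20

\section{Introduction}

In compressed sensing \cite{CRT}, \cite{Don}, one observes
\begin{equation}\label{model}
y=Ax+e,
\end{equation}
where $A\in\R^{m\times n}$ has fewer rows than columns and $e$ is an error, and one seeks a signal $x$ known to be sparse. We study the block version of this problem. Let $n=ld$, split $x$ into blocks $x[1],\ldots,x[l]\in\R^d$, and split $A$ into the corresponding column blocks. The signal is block $K$-sparse if at most $K$ of its blocks are nonzero. Following Eldar and Mishali \cite{EM}, the block restricted isometry constant (block-RIC) $\delta_K$ is the least $\delta$ such that
\[
(1-\delta)\|x\|_2^2\leq\|Ax\|_2^2\leq(1+\delta)\|x\|_2^2
\]
for every block $K$-sparse $x$.

Many recovery guarantees are conditions on this constant. Mixed $\ell_2/\ell_1$ minimization succeeds if $\delta_{2K}<\sqrt2-1$ \cite{EM}. For block orthogonal multi-matching pursuit (BOMMP), which selects $N$ blocks per iteration, Chen and Ge \cite{CG} obtained the condition
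\begin{equation}\label{CGcond}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}},
\end{equation}
and they stressed that block structure should allow better recovery than sparsity alone. Such conditions raise a question. Which matrices that we can write down satisfy them, and does block structure help us to find these matrices?

Random matrices set the benchmark. If $A$ has independent $\mathcal N(0,1/m)$ entries, the extreme singular values of one fixed set of $K$ column blocks are asymptotically $1\pm\sqrt{Kd/m}$ \cite{BY}. Random measurements with long blocks and proportional $K$, $l$ and $m/d$ were studied in \cite{SPH}.

Explicit matrices have been far from this benchmark. Estimates based on block coherence \cite{EKB}, \cite{CTX} need $m$ of order $K^2d$. One can also take the Kronecker product of a scalar restricted isometry with $I_d$. The matrices of Bourgain et al.\ \cite{BDFKK} then lower the exponent $2$ slightly, and those of K\"ummerle and Mixon \cite{KM} give $m=K^{3/2+o(1)}d$. Linear or nearly linear growth in $K$ is known for random supports \cite{BDC}, and for expander matrices if the $\ell_2$ isometry is given up \cite{BGIKS}. Fickus et al.\ \cite{FIJM} proposed total symmetry as a way to make the block-RIC of an explicit matrix computable.

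In this paper we reach the Gaussian benchmark. For every $\eps>0$ there is a constant $C$ with the following property. Whenever $d\geq l^C$ and $\eps n\leq m\leq n$, one can compute in deterministic polynomial time a matrix $A\in\R^{m\times n}$ such that
\begin{equation}\label{main}
\Big(1-\sqrt{\frac{Kd}{m}}-\eps\Big)\|x\|_2\leq\|Ax\|_2\leq\Big(1+\sqrt{\frac{Kd}{m}}+\eps\Big)\|x\|_2
\end{equation}
for all $K\leq m/d$ and all block $K$-sparse $x$ (Theorem \ref{thmrip}). Thus the block-RIC of a multiple of $A$ stays away from $1$ until the number of unknowns $Kd$ is almost $m$. Consequences for recovery, including \eqref{CGcond}, are given in Theorem \ref{thmrec}.

We deduce \eqref{main} from a general theorem. Haagerup and Thorbj\o rnsen \cite{HT} proved that, for independent Gaussian Hermitian matrices $S_i$ and fixed Hermitian $k\times k$ matrices $a_i$, the spectrum of $a_0\otimes I+\sum_ia_i\otimes S_i$ eventually lies near that of the same expression in free semicircular elements. We construct deterministic $S_i$ of size $k^{O(1)}$ that have this property for all the coefficients $a_i$ at once (Theorem \ref{thmsemi}). The closest earlier result is due to O'Donnell and Wu \cite{OW}, building on \cite{MOP}. It gives explicit permutation matrices with the analogous property when $k$ is a constant, which in our application means a constant number of blocks. Wang, Lau and Zhou \cite{WLZ} derandomize sharp matrix concentration inequalities for coefficients given as input. Here one matrix of polynomial size must serve exponentially many supports.

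The idea is as follows. We take a random construction with polynomially many seeds and place all the seeds side by side, as coordinates inside a block. For given coefficients few seeds are bad, but a vector can concentrate on them. We therefore build $S_i$ one small summand at a time. Each new summand mixes the seed coordinate, so that on the bad seeds it acts to second order as a free summand would.

Several ingredients are borrowed. Extractors were combined with mutually unbiased bases by Indyk \cite{Ind} and by Fawzi, Hayden and Sen \cite{FHS}. Their use to make bad seeds very rare is standard; see \cite{GW}. Pseudorandom signings of graphs with few short cycles come from \cite{MOP}. Our induction is modelled on the barrier method \cite{BSS} and on subordination in free probability \cite{Bia}.

The result has two limitations. The exponent $C$ is very large and grows as $m/n$ decreases, so the construction is not practical. Also, the method needs long blocks and does not settle the scalar case $d=1$.

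Section \ref{sec2} contains notation and the auxiliary constructions. The theorems are stated and proved in Section \ref{sec3}.

\section{Notations and lemmas}\label{sec2}

We write $[M]=\{1,\ldots,M\}$, $\|\cdot\|$ for the operator norm, $^*$ for the adjoint and $\spec$ for the spectrum. A \emph{reflection} is a real symmetric orthogonal matrix. An object is \emph{explicit} if it can be computed deterministically in time polynomial in its size. Constants, including exponents of running times, may depend on all parameters that are declared fixed. Identity factors in tensor products are often omitted.

For a self-adjoint $H$, let $\gap(H)=\inf_{\|\psi\|=1}\|H\psi\|$, the distance from $0$ to $\spec(H)$. For Hermitian matrices $b=(b_0,\ldots,b_j)$ and self-adjoint operators $U_i$, put
\[
b[U]=b_0\otimes I+\sum_{i=1}^jb_i\otimes U_i .
\]

Let $\mathcal G$ be the free product of $J\geq2$ groups of order two, with generators $\tau_1,\ldots,\tau_J$. Let $\lambda_j$ be left translation by $\tau_j$ on $\ell_2(\mathcal G)$. Any reflections $V_j$ define a representation of $\mathcal G$, so Fell's absorption principle \cite{BO} gives
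\begin{equation}\label{fell}
\spec\Big(b_0+\sum_jb_j\otimes V_j\otimes\lambda_j\Big)=\spec(b[\lambda]).
\end{equation}

We say that a finite quotient of $\mathcal G$ has girth greater than $g$ if no nonempty reduced word of length at most $g$ is trivial in it. For fixed $J$ there is an explicit such quotient of size $2^{O(g)}$, by the argument of Margulis \cite{Mar}. Indeed, the representation on $\Z^J$ given by $\tau_je_j=-e_j$ and $\tau_je_i=e_i+2e_j$ $(i\neq j)$ is faithful \cite[Section 5.4]{Hum}. Words of length at most $g$ have entries bounded by $(2J)^g$, so it suffices to reduce modulo $3(2J)^g$.

We first recall some known results. Part (i) below is the extractor of Guruswami, Umans and Vadhan \cite{GUV} for min-entropy $2w$, stated as a sampler. Part (ii) is the condenser with constant seed length of Raz \cite{Raz} (see also \cite{Zuc}), which maps entropy rate $\beta$ to rate $1-\beta$ with error $\beta$. Part (iii) is from \cite{AGHP}.

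\begin{lem}\label{pseudo}
{\rm(i)} There is an absolute constant $c_0\geq1$ with the following property. Let $\Omega=\{0,1\}^w$, $Z=\{0,1\}^{8w}$, $0<\eta<1$, and let $t\geq(8w/\eta)^{c_0}$ be a power of two. There is an explicit $\Gamma:Z\times[t]\to\Omega$ such that, for every $f:\Omega\to[0,1]$, all but at most $2|Z|^{1/4}$ points $z$ satisfy
\[
\Big|\frac1t\sum_{y\in[t]}f(\Gamma(z,y))-\E f\Big|\leq\eta .
\]

{\rm(ii)} Fix $\beta>0$. There are constants $\kappa$ and $c>0$ such that, for every large power of two $M$, there are a power of two $t\geq M^c$ and explicit maps $\pi_1,\ldots,\pi_\kappa:[M]\to[t]$ with
\[
\Pr_{a\in\mathcal A,\ j\in[\kappa]}\{\pi_j(a)\in\mathcal B\}\leq\beta+|\mathcal B|\,t^{\beta-1}
\]
for all $\mathcal B\subseteq[t]$ and all $\mathcal A\subseteq[M]$ with $|\mathcal A|\geq M^\beta$.

{\rm(iii)} If $w\geq2\log_2(q/\vartheta)+2$, there is an explicit map $\F_2^w\to\{\pm1\}^q$ under which every nonempty product of distinct coordinates has mean at most $\vartheta$ in absolute value.
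\end{lem}

Below, $\Tr$ is the trace from a field of characteristic two to $\F_2$.

\begin{lem}\label{known}
{\rm(i)} For Hermitian matrices $y_a$ and independent uniform signs $\omega(a)$,
\[
\E\tr\Big(\sum_a\omega(a)y_a\Big)^{2p}\leq(2p)^p\,\tr\Big(\sum_ay_a^2\Big)^p .
\]

{\rm(ii)} Let $Z$ be a finite field of characteristic two. For $\rho,z\in Z$ define $h_{\rho,z}\in\R^Z$ by $h_{\rho,z}(u)=|Z|^{-1/2}(-1)^{\Tr(\rho u^3+zu)}$. For each $\rho$ these vectors form an orthonormal basis. If $\rho$ ranges over $R$ values, $E\subseteq Z$, and the $F_{\rho,z}$ are Hermitian contractions, then
\[
\Big\|\sum_\rho\sum_{z\in E}F_{\rho,z}\otimes h_{\rho,z}h_{\rho,z}^*\Big\|\leq1+2R|E|\,|Z|^{-1/2}.
\]
\end{lem}

Part (i) is the noncommutative Khintchine inequality \cite{Buc}. In (ii), the norm is at most $\|\sum h_{\rho,z}h_{\rho,z}^*\|$, which is the norm of the Gram matrix. Vectors from different bases have inner product at most $2|Z|^{-1/2}$ in absolute value \cite{CU}, and the bound follows by summing over a row.

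Next we prove four lemmas. The first is a deterministic Khintchine inequality with a polynomial loss. We shall use it only where a polynomial gain absorbs this loss. For matrices $x_a$ of a common shape, let
\[
\sigma(x)^2=\max\Big\{\Big\|\sum_ax_a^*x_a\Big\|,\ \Big\|\sum_ax_ax_a^*\Big\|\Big\}.
\]

\begin{lem}\label{rough}
Fix $\eps>0$ and $B\geq1$. For every $M\geq2$ there are explicit reflections $U_1,\ldots,U_M$ of size $M^{O(1)}$ such that
\[
\Big\|\sum_ax_a\otimes U_a\Big\|\leq CM^{\eps}\sigma(x)
\]
for all complex matrices $x_a$ with at most $M^B$ rows and columns.
\end{lem}

\begin{proof}
We may assume $\eps<1$, and it suffices to obtain the exponent $4\eps$. Passing to Hermitian dilations and scaling, we may assume that the $x_a$ are Hermitian of size at most $2M^B$ and that $\sum_ax_a^2\preceq I$.

Put $\gamma=1/(2c_0)$ and apply Lemma \ref{pseudo}(ii) with $\beta=\min\{\eps,\gamma\}/4$. By repeating the maps we arrange $\kappa\geq1/\eps$. After enlarging $M$ by a constant factor, $M$ is large and equals $R^\kappa$ for a power of two $R$. We write $a\in[M]$ as $(a_1,\ldots,a_\kappa)\in[R]^\kappa$.

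Taking $|\mathcal A|=\lceil M^\beta\rceil$ and $\mathcal B=\bigcup_j\pi_j(\mathcal A)$ in Lemma \ref{pseudo}(ii) shows that $t\leq M^\eps$. Moreover, with $v_0=\lceil\eps\kappa\rceil$,
\begin{equation}\label{list}
|\pi_j(\mathcal A)|\leq t^{1-\gamma}\ \text{ for $v_0$ indices }j\quad\Longrightarrow\quad|\mathcal A|\leq M^\eps .
\end{equation}
Otherwise, taking for $\mathcal B$ the union of these small images would give $\eps\leq\beta+\kappa t^{\beta-\gamma}$, which is false for large $M$.

\emph{Construction.} Start with the scalars $U_a^{(0)}=1$. Suppose that the $U_a^{(j-1)}$ have size $D=M^{O(1)}$. Choose a constant $p$ such that, for large $M$,
\begin{equation}\label{choosep}
Rt\,(2p)^p\cdot2M^BD\cdot M^{-2p\eps}\leq1/M .
\end{equation}
Let $\Omega$ be the set of polynomials of degree less than $2p$ over $\F_M$. To $\omega\in\Omega$ attach the signs $\chi_a(\omega)=(-1)^{\Tr\omega(a)}$, $a\in\F_M=[M]$. They are $2p$-wise independent for uniform $\omega$.

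Take $\Gamma:Z\times[t]\to\Omega$ from Lemma \ref{pseudo}(i) with $\eta=t^{-\gamma}/2$. This is allowed because $t\geq M^c$ and $\log|Z|=O(\log M)$. Regard $Z$ as a field containing $[R]$, and define the reflections
\[
U_a^{(j)}=U_a^{(j-1)}\otimes\sum_{z\in Z}\chi_a\big(\Gamma(z,\pi_j(a))\big)\,h_{a_j,z}h_{a_j,z}^* .
\]
Their size is again $M^{O(1)}$. Finally set $U_a=U_a^{(\kappa)}$.

\emph{Estimate.} Consider the sets $\mathcal A\subseteq[M]$ on which $a_{j+1},\ldots,a_\kappa$ are constant and for which $|\pi_i(\mathcal A)|\leq t^{1-\gamma}$ for at least $v$ indices $i>j$. Let $F(j,v)$ be the largest norm of $\sum_{a\in\mathcal A}\pm x_a\otimes U_a^{(j)}$ over these sets and all signs, and $0$ if there is no such set. Clearly $F(0,v)\leq1$, and $F(j,v_0)\leq M^\eps$ by \eqref{list}. We claim that
\begin{equation}\label{rec}
F(j,v)\leq2F(j-1,v)+R\big(tM^\eps+F(j-1,v+1)\big).
\end{equation}

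Fix $\mathcal A$ and the signs, and put
\[
Y_{\rho,y}(\omega)=\sum_{a\in\mathcal A,\ a_j=\rho,\ \pi_j(a)=y}\pm\chi_a(\omega)\,x_a\otimes U_a^{(j-1)},
\qquad W_{\rho,z}=\sum_{y\in[t]}Y_{\rho,y}(\Gamma(z,y)).
\]
The sum to be bounded is $\sum_{\rho\in[R]}\sum_zW_{\rho,z}\otimes h_{\rho,z}h_{\rho,z}^*$. Call $\omega$ bad if $\|Y_{\rho,y}(\omega)\|>M^\eps$ for some $\rho,y$. By Lemma \ref{known}(i), Markov's inequality and \eqref{choosep}, the bad $\omega$ have density at most $1/M\leq\eta$. Hence, outside a set $E$ of at most $2|Z|^{1/4}$ points $z$, the element $\Gamma(z,y)$ is bad for at most $t^{1-\gamma}$ values of $y$.

For $z\notin E$, these values of $y$ together contribute at most $F(j-1,v+1)$ to $\|W_{\rho,z}\|$, and the others contribute at most $tM^\eps$. Summing over the $R$ bases gives the second term of \eqref{rec}. For $z\in E$ we use $\|W_{\rho,z}\|\leq F(j-1,v)$. Since $|Z|\geq M^{16}$, Lemma \ref{known}(ii) gives the first term. This proves \eqref{rec}.

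Induction on $j$ now yields $F(j,v)\leq4^jR^{v_0-v}tM^\eps$ for $v\leq v_0$. As $R^{v_0}\leq M^{2\eps}$, we obtain $F(\kappa,0)\leq4^\kappa M^{4\eps}$.
\end{proof}

The reflections in the next lemma move any vector off a small set of coordinates. Moreover, a vector that leaves the set through one of them cannot return through another.

\begin{lem}\label{mix}
Fix $\gamma>0$ and an integer $h$, and let $Z=\F_2^w$ be large. There are explicit reflections $X_1,\ldots,X_h$ on $\R^Z\otimes\R^D$, with $D=|Z|^{O(1)}$, that have the following property. Let $P$ be the coordinate projection onto a set $E\subseteq Z$ with $|E|\leq|Z|^{1-\gamma}$. Let $F=\sum_zF(z)\otimes e_ze_z^*$, where the $F(z)$ are contractions of size at most $|Z|$. Then
\[
\|PX_cP\|\leq|Z|^{-\gamma/4},\qquad\|PX_cFX_{c'}P\|\leq|Z|^{-\gamma/4}\quad(c\neq c').
\]
\end{lem}

\begin{proof}
Let $M=|Z|$. For $c=1,\ldots,h$ in turn, take reflections $(U_{c,a})_{a\in Z}$ of size $D_c$ from Lemma \ref{rough}, valid for coefficients of size $M^2D_1\cdots D_{c-1}$. We may assume that each family has loss at most $W=CM^{\gamma/10}$, with $C\geq1$. Let $U_{c,a}$ act on the $c$th factor of $\R^D=\bigotimes_c\R^{D_c}$. With the Walsh basis $f_a(z)=M^{-1/2}(-1)^{\langle a,z\rangle}$, define
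\[
X_c=\sum_{a\in Z}f_af_a^*\otimes U_{c,a}.
\]
Put $u_a=Pf_a$ and $\mu=|E|/M$. Then $\|u_a\|^2=\mu$ and $\sum_au_au_a^*=P$. It follows that $PX_cP=\sum_au_au_a^*\otimes U_{c,a}$ has norm at most $W\sqrt\mu$.

For the second bound we may assume $c<c'$, by taking adjoints. Let $\widehat F(a)=\E_z(-1)^{\langle a,z\rangle}F(z)$. By Parseval's identity, $\sum_a\widehat F(a)^*\widehat F(a)\preceq I$ and $\sum_a\widehat F(a)\widehat F(a)^*\preceq I$. Therefore the coefficients of
\[
Y_a:=PX_cF(I\otimes f_a)=\sum_{a'}\big(\widehat F(a+a')\otimes u_{a'}\big)\otimes U_{c,a'}
\]
have $\sigma^2\leq\mu$, and so $\|Y_a\|\leq W\sqrt\mu$. Now $PX_cFX_{c'}P=\sum_ax_a\otimes U_{c',a}$, where $x_a=Y_a(I\otimes u_a^*)$ has size at most $M^2D_c$. We have
\[
\sum_ax_ax_a^*=\mu\,PX_cFF^*X_cP\preceq\mu I,\qquad
\sum_ax_a^*x_a=\sum_aY_a^*Y_a\otimes u_au_a^*\preceq W^2\mu I .
\]
Thus the norm is at most $W^2\sqrt\mu$, and this is at most $M^{-\gamma/4}$ for large $M$.
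\end{proof}

The third lemma supplies the seeds. It is important that the matrices are small and that the fraction of bad seeds is a negative power of the number of seeds.

\begin{lem}\label{seeds}
Fix $J\geq2$, $\eps>0$ and $\Lambda\geq3\eps$. For every integer $p\geq2$ there is an explicit family of reflections $g_1(z),\ldots,g_J(z)$ of size $q=p^{O(1)}$, indexed by $z\in Z=\F_2^w$ with $2p\leq w\leq Cp$, that has the following property. Let $b_0,\ldots,b_J$ be Hermitian of size at most $2^p$, with $\sum_j\|b_j\|\leq\Lambda$ and $\gap(b[\lambda])\geq3\eps$. Then $\gap(b[g(z)])\geq\eps$ for all but at most $2^{-p}|Z|$ points $z$.
\end{lem}

\begin{proof}
Choose an integer $L$ with $2\Lambda\sqrt{3(J+1)/L}\leq\eps$. Let $\nu\geq p$ be an integer to be chosen later, and let $\ell\geq L$ be the least integer with
\begin{equation}\label{ell}
2(2\nu+1)J^Le^{-\ell/L}\leq1/L .
\end{equation}
Take a quotient of $\mathcal G$ of girth greater than $2\ell$ and size $q=2^{O(\ell)}=\nu^{O(1)}$. Its Cayley graph has an edge $\{u,\tau_ju\}$ of colour $j$ at every vertex $u$. A signing $\omega$ of the edges defines reflections $g_j^\omega e_u=\omega(\{u,\tau_ju\})e_{\tau_ju}$.

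Consider the covering graph whose vertices are the pairs $(u,E)$, where $E$ is a set of edges. A step of colour $j$ replaces $u$ by $\tau_ju$ and switches the membership in $E$ of the edge crossed. Let $\widetilde g_j$ be the corresponding permutation matrices, and let $\widetilde H=b[\widetilde g]$. For uniform $\omega$ and any polynomial $\phi$, expansion into words gives the equality of diagonal blocks
\begin{equation}\label{cover}
\E\,\phi(b[g^\omega])_{u,u}=\phi(\widetilde H)_{(u,\varnothing),(u,\varnothing)} .
\end{equation}

\emph{Step 1.} We show that
\begin{equation}\label{local}
\|\widetilde H\psi\|\geq2\eps\|\psi\|\quad\text{if $\psi$ is supported on }\{(u,E):|E|\leq2\nu\}.
\end{equation}
Pick a uniform residue modulo $L$, and mark each vertex of the base graph independently with probability $1/L$. Call $(u,E)$ blocked if $|E|$ has the chosen residue or $u$ is marked. Delete every blocked vertex, and also every vertex from which there starts a non-backtracking path of length $\ell$ that has no blocked vertex.

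Let $|E|\leq2\nu+1$, and consider such a path from $(u,E)$. By the girth assumption, its projection to the base graph has distinct edges and is determined by its endpoint. The last $L$ steps cannot all increase the size of the edge set, since the chosen residue is avoided. Hence one of them crosses an edge of the initial set $E$. This leaves at most $2(2\nu+1)J^L$ candidate paths, and each avoids the marks with probability at most $e^{-\ell/L}$. By \eqref{ell}, the vertex $(u,E)$ is deleted with probability at most $3/L$.

The surviving graph has no cycle, because a cycle carries arbitrarily long non-backtracking paths. So each of its components embeds, with its colours, in the Cayley tree of $\mathcal G$. Let $\psi'$ be the restriction of $\psi$ to the vertices that survive together with all their neighbours. Comparing with $b[\lambda]$ on each component gives $\|\widetilde H\psi'\|\geq3\eps\|\psi'\|$. For some outcome of the random choices, $\|\psi-\psi'\|^2\leq3(J+1)\|\psi\|^2/L$. Then
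\[
\|\widetilde H\psi\|\geq3\eps\|\psi\|-2\Lambda\|\psi-\psi'\|\geq2\eps\|\psi\|,
\]
which is \eqref{local}.

\emph{Step 2.} Let $f(t)=(1-t^2/\Lambda^2)^\nu$ and $\phi(t)=(4\eps^2-t^2)f(t)^2$. Apply \eqref{local} to $\psi=f(\widetilde H)(e_i\otimes e_{(u,\varnothing)})$ for all $i$ and $u$. By \eqref{cover}, the normalized trace of $\phi(b[g^\omega])$ has nonpositive expectation.

Define $g_j(z)$ by using the signings of Lemma \ref{pseudo}(iii) with $\vartheta=16^{-\nu}$ and the least admissible $w$. Then $2p\leq w=O(\nu)$. The expected normalized trace of each word in the $g_j$ changes by at most $\vartheta$. The coefficients of $\phi$ satisfy $\sum_i|\phi_i|\Lambda^i\leq2\Lambda^24^\nu$. So the normalized trace of $\phi(b[g(z)])$ has mean at most $2\Lambda^24^{-\nu}$.

Put $\alpha_1=1-\eps^2/\Lambda^2$ and $\alpha_2=1-4\eps^2/\Lambda^2$, so that $1/2<\alpha_2<\alpha_1$. The function $\phi+\Lambda^2\alpha_2^{2\nu}$ is nonnegative on $[-\Lambda,\Lambda]$ and is at least $3\eps^2\alpha_1^{2\nu}$ on $[-\eps,\eps]$. The matrix $b[g(z)]$ has size at most $2^pq$. By Markov's inequality,
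\[
\Pr_z\{\gap(b[g(z)])<\eps\}\leq2^pq\,\frac{\Lambda^2}{\eps^2}\Big(\frac{\alpha_2}{\alpha_1}\Big)^{2\nu}.
\]
This is at most $2^{-p}$ when $\nu$ is a large constant multiple of $p$.
\end{proof}

The last lemma spreads every block support evenly, using only a constant number of orthogonal matrices. For $T\subseteq[l]$, let $P_T$ be the coordinate projection of $\R^l$ onto $T$.

\begin{lem}\label{average}
Fix $0<\eta<1$. There is a constant $r$ such that, for every $l\geq2$, there are explicit orthogonal matrices $V_1,\ldots,V_r$ on $\R^l\otimes\R^D$, with $D=l^{O(1)}$, satisfying
\[
\Big\|\frac1r\sum_{j=1}^rV_j(P_T\otimes I)V_j^*-\frac{|T|}{l}I\Big\|\leq5\eta\qquad\text{for all }T\subseteq[l].
\]
\end{lem}

\begin{proof}
Let $R=\lceil1/\eta\rceil$ and $w=\lceil\log_2(4Rl)\rceil$. Let $q$ be the least power of two with $q\geq w^{1/3}$. Choose a constant $\nu$ such that $t=q^\nu\geq(8w/\eta)^{c_0}$.

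We first find a constant number $r_0$ of orthogonal $q\times q$ matrices $O_j$ such that
\begin{equation}\label{small}
\Big\|\frac1{r_0}\sum_jO_jfO_j^*-\frac{\tr f}{q}I\Big\|\leq\frac\eta\nu\quad\text{for all diagonal }0\preceq f\preceq I .
\end{equation}
By convexity it suffices to treat the $2^q$ diagonal projections. Take independent Haar matrices. By concentration on the sphere, the quadratic form of the difference at a fixed unit vector exceeds $\eta/(4\nu)$ in absolute value with probability at most $2\exp(-c\,r_0q\eta^2/\nu^2)$. For a large constant $r_0$, a union bound over the projections and over a $1/4$-net of size $9^q$ gives \eqref{small} with $\eta/(2\nu)$ on the right.

Every $O_j$ is a product of at most $q$ Householder reflections. Rounding their normal vectors to $O(\log q)$ bits per entry preserves \eqref{small}. Exhaustive search therefore finds suitable matrices in time $\exp(O(q^2\log q))=l^{O(1)}$. Now apply \eqref{small} to one tensor factor at a time. Averaging over the $r_0^\nu$ matrices $O=O_{j_1}\otimes\cdots\otimes O_{j_\nu}$ brings every diagonal $0\preceq f\preceq I$ on $\R^t$ within $\eta$ of $(\tr f/t)I$.

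Take $\Gamma:Z\times[t]\to\{0,\ldots,2^w-1\}$ from Lemma \ref{pseudo}(i), and identify $[l]$ with $\Z/l\Z$. On $\R^l\otimes\R^t\otimes\R^Z$ let $\Pi$ be the permutation $(i+\Gamma(z,y),y,z)\mapsto(i,y,z)$. For $R$ values of $\rho$, let $W_\rho e_z=h_{\rho,z}$. The matrices $V_j$ are all the products $(I\otimes O\otimes W_\rho)\Pi$.

The matrix $\Pi(P_T\otimes I)\Pi^*$ is diagonal with entries $1_T(i+\Gamma(z,y))$. Averaging over $O$ replaces these entries by their means over $y$, with an error of norm at most $\eta$. Outside a set $E$ of at most $2l|Z|^{1/4}$ points $z$, all these means are within $\eta+l2^{-w}\leq2\eta$ of $|T|/l$. On $E$ they are within $1$ of $|T|/l$. By Lemma \ref{known}(ii), averaging over $\rho$ reduces the part supported on $E$ to norm at most $2/R\leq2\eta$.
\end{proof}

\section{Main results}\label{sec3}

\subsection{Deterministic strong convergence}

We begin with sums of many small terms.

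\begin{thm}\label{thmrefl}
Fix $0<\eps\leq1$, $L\geq3$, $J\geq2$ and $\theta>0$ with $5J\theta^3\leq\eps^3$. For every $k\geq2$ there are explicit reflections $U_1,\ldots,U_J$ of size $k^{O(1)}$ with the following property. If $b_0,\ldots,b_J$ are Hermitian of size at most $k$ and
\[
\|b_0\|\leq L,\qquad\|b_j\|\leq\theta\quad(j\geq1),\qquad\gap(b[\lambda])\geq5\eps,
\]
then $b[U]$ is invertible.
\end{thm}

\begin{proof}
The hypothesis implies $\theta\leq\eps/2$. We shall use the following fact about Schur complements twice. Let $H=H_0+\Delta$, with both terms self-adjoint and $\|\Delta\|\leq\theta$. Let $P$ be a projection commuting with $H_0$, and put $Q=I-P$. Suppose that $H_0$ has an inverse $R$ on the range of $Q$ with $\|R\|\leq1/\eps$, and extend $R$ by zero. Then $QHQ$ is invertible on this range, and $\|(QHQ)^{-1}-R\|\leq2\theta/\eps^2$. Hence the Schur complement $\Sigma=PHP-PHQ(QHQ)^{-1}QHP$ satisfies
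\begin{equation}\label{schur}
\|\Sigma-P(H_0+\Delta-\Delta R\Delta)P\|\leq2\theta^3/\eps^2 .
\end{equation}
The operator $H$ is invertible if and only if $\Sigma$ is invertible on the range of $P$. In that case $\Sigma^{-1}=PH^{-1}P$.

Put $\eps_j=4\eps+j\eps/J$. We prove by induction on $j=0,\ldots,J$ that the assertion holds, for every fixed $L$, with $j$ reflections and with $\eps_j$ in place of $5\eps$. The case $j=0$ is trivial. In the inductive step we may assume that $k$ is large, and $o(1)$ refers to $k\to\infty$, uniformly in $b$.

\emph{Step 1: the construction.} Let $\Lambda=L+J\theta$ and $\eta=\theta/(4\eps^2)$. We choose the following objects in order.
\begin{itemize}
\item A polynomial $f$ with $|f(t)-1/t|\leq\eta$ for $\eps\leq|t|\leq\Lambda$.
\item A quotient $Y$ of $\mathcal G$, of constant size and of girth greater than $\deg f$. Let $\Pi_i$ be left translation by $\tau_i$ on $\R^Y$.
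\item Reflections $\bar U_1,\ldots,\bar U_{j-1}$ of size $\bar D=k^{O(1)}$, given by the inductive hypothesis for $k^2$ and $L+1$.
\item The reflections $g_i(z)$, $z\in Z$, of Lemma \ref{seeds} for $p=\lceil\log_2(k\bar D|Y|)\rceil$. Their size $q$ is polylogarithmic in $k$, so $|Y|q\leq k$. Also $|Z|=k^{O(1)}$, and $2^{-p}\leq|Z|^{-\gamma}$ for a constant $\gamma>0$.
\item The reflections $X_c$, $c\in Y$, on $\R^Z\otimes\R^D$, given by Lemma \ref{mix} for this $\gamma$.
\end{itemize}
On $\R^{\bar D}\otimes\R^Y\otimes\R^q\otimes\R^Z\otimes\R^D$, which has dimension $k^{O(1)}$, define the reflections
\begin{align*}
U_i&=\sum_{z\in Z}\bar U_i\otimes\Pi_i\otimes g_i(z)\otimes e_ze_z^*\otimes I\qquad(i<j),\\
U_j&=\sum_{c\in Y}I\otimes e_ce_c^*\otimes I\otimes X_c .
\end{align*}

Let $b=(b_0,\ldots,b_j)$ satisfy the hypotheses with $\gap(b[\lambda])\geq\eps_j$. Put
\[
H^\lambda=b_0+\sum_{i<j}b_i\otimes\lambda_i,\qquad
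H^z=b_0+\sum_{i<j}b_i\otimes\bar U_i\otimes\Pi_i\otimes g_i(z).
\]
Then $b[U]=\sum_zH^z\otimes e_ze_z^*+b_j\otimes U_j$, and $\gap(H^\lambda)\geq\eps_j-\theta\geq3\eps$. The operator $(H^\lambda)^{-1}$ commutes with right translations, so all its diagonal blocks equal one Hermitian matrix $G$. Note that $\|G\|\leq1/\eps$.

\emph{Step 2: the effect of a free summand.} Let $\mathcal H$ be the subgroup generated by $\tau_1,\ldots,\tau_{j-1}$, and let $P_0$ be the projection onto $\ell_2(\mathcal H)$. The operator $H^\lambda$ preserves each coset $\mathcal Hu$ and acts in the same way on all of them. The elements $\tau_ju$, $u\in\mathcal H$, lie in distinct cosets, none of which is $\mathcal H$. Consequently
\[
P_0\lambda_jP_0=0,\qquad P_0\lambda_j(H^\lambda)^{-1}\lambda_jP_0=G\otimes P_0 .
\]
By \eqref{schur}, the Schur complement of $b[\lambda]$ is within $2\theta^3/\eps^2$ of the restriction of $H^\lambda-b_jGb_j$ to the range of $P_0$. The inverse of this Schur complement has norm at most $1/\eps_j$. Therefore
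\begin{equation}\label{subord}
\gap(H^\lambda-b_jGb_j)\geq\eps_j-2\theta^3/\eps^2 .
\end{equation}

\emph{Step 3: a bound for every seed.} Let $z\in Z$, and let $\zeta$ be real with $|\zeta|\leq3\theta^3/\eps^2$. View $H^z-b_jGb_j-\zeta$ as a linear expression in $\bar U_1,\ldots,\bar U_{j-1}$. Its coefficients $b_i\otimes\Pi_i\otimes g_i(z)$ have size at most $k^2$ and norm at most $\theta$, and its constant term has norm at most $L+1$. By \eqref{fell} and \eqref{subord}, the same expression in the $\lambda_i$ has gap at least $\eps_j-5\theta^3/\eps^2\geq\eps_{j-1}$. So $H^z-b_jGb_j-\zeta$ is invertible, by the inductive hypothesis. As $\zeta$ was arbitrary,
\begin{equation}\label{every}
\gap(H^z-b_jGb_j)>3\theta^3/\eps^2\qquad\text{for all }z\in Z .
\end{equation}

\emph{Step 4: the good seeds.} Let $E=\{z:\gap(H^z)<\eps\}$. Apply Lemma \ref{seeds} to the coefficients $b_i\otimes\bar U_i\otimes\Pi_i$, using \eqref{fell}. This gives $|E|\leq|Z|^{1-\gamma}$. Let $P$ be the projection onto $E$, let $Q=I-P$, and put
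\[
R=\sum_{z\notin E}(H^z)^{-1}\otimes e_ze_z^* .
\]

We use subscripts $c,c'$ for blocks with respect to $\R^Y$. A word of length at most $\deg f$ either is trivial in $\mathcal G$ or has no fixed point in $Y$. Hence $f(H^z)_{c,c}$ equals the diagonal block of $f(H^\lambda)$, tensored with the identity. It follows that
\[
\|R_{c,c}-G\otimes Q\|\leq2\eta .
\]

The $(c,c')$ block of $PU_jRU_jP$ is $PX_cR_{c,c'}X_{c'}P$. The matrix $\eps R_{c,c'}$ is a contraction that is block diagonal in $z$, with blocks of size at most $k\bar Dq\leq|Z|$. So Lemma \ref{mix} shows that the blocks with $c\neq c'$ have norm $o(1)$. For $c=c'$ we use $PX_cQX_cP=P-(PX_cP)^2$ and the same lemma. Since $|Y|$ is a constant,
\begin{equation}\label{iso}
\|PU_jP\|=o(1),\qquad\|PU_jRU_jP-G\otimes P\|\leq2\eta+o(1).
\end{equation}

\emph{Step 5: conclusion.} Apply \eqref{schur} to $b[U]$ with $\Delta=b_j\otimes U_j$. By \eqref{iso},
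\[
\Big\|\Sigma-\sum_{z\in E}(H^z-b_jGb_j)\otimes e_ze_z^*\Big\|\leq\frac{2\theta^3}{\eps^2}+2\eta\theta^2+o(1)\leq\frac{3\theta^3}{\eps^2}.
\]
Now \eqref{every} shows that $\Sigma$ is invertible, and so is $b[U]$. This completes the induction.
\end{proof}

Let $\ell_1,\ldots,\ell_r$ be the creation operators on the full Fock space over $\mathbb C^r$. They satisfy $\ell_i^*\ell_i=I$ and $\ell_i^*\ell_{i'}=0$ for $i\neq i'$. The operators $s_i=\ell_i+\ell_i^*$ form a free semicircular system.

\begin{thm}\label{thmsemi}
Fix $r\geq1$ and $0<\eps\leq1$. For every $k\geq2$ there are explicit real symmetric matrices $S_1,\ldots,S_r$ of size $k^{O(1)}$ such that
\[
\spec\Big(a_0\otimes I+\sum_{i=1}^ra_i\otimes S_i\Big)\subseteq\spec\Big(a_0\otimes I+\sum_{i=1}^ra_i\otimes s_i\Big)+[-\eps,\eps]
\]
for all Hermitian contractions $a_0,\ldots,a_r$ of size at most $k$.
\end{thm}

\noindent\textbf{Remark 1.} Let $k\to\infty$ and $\eps\to0$. The linearization argument of \cite{HT} then gives $\limsup\|\phi(S)\|\leq\|\phi(s)\|$ for every noncommutative polynomial $\phi$. We shall need only the linear statement, but its uniformity in the coefficients is essential.

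\begin{proof}
Let $\eps'=\eps/6$ and choose an integer $\nu$ with $5r\nu^{-1/2}\leq\eps'^3$. Apply Theorem \ref{thmrefl} with $\eps'$, $J=r\nu$, $\theta=\nu^{-1/2}$ and $L=2+r\sqrt\nu$. Partition $[J]$ into sets $I_1,\ldots,I_r$ of size $\nu$, and put
\[
S_i=\nu^{-1/2}\sum_{j\in I_i}U_j,\qquad S_i^\lambda=\nu^{-1/2}\sum_{j\in I_i}\lambda_j .
\]

Let $p_j$ be the projection of $\ell_2(\mathcal G)$ onto the reduced words that begin with $\tau_j$. These projections are mutually orthogonal, and $\lambda_jp_j\lambda_j=I-p_j$. Hence $S_i^\lambda=B_i+B_i^*$, where $B_i=\nu^{-1/2}\sum_{j\in I_i}p_j\lambda_j$. The $B_i$ have orthogonal ranges, and
\[
B_i^*B_i=I-\nu^{-1}\sum_{j\in I_i}p_j .
\]
So $V_i=B_i(B_i^*B_i)^{-1/2}$ are isometries with orthogonal ranges, and $\|V_i-B_i\|\leq1/\nu$.

By the universal property of the Cuntz--Toeplitz algebra \cite{BO}, the map $\ell_i\mapsto V_i$ extends to a unital $*$-homomorphism. Such a map cannot enlarge spectra. Since $2r/\nu\leq\eps'$, we get
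\[
\spec(a[S^\lambda])\subseteq\spec(a[s])+[-\eps',\eps'] .
\]

Let $\zeta\in\R$ have distance greater than $\eps$ from $\spec(a[s])$. If $|\zeta|>1+r\sqrt\nu$, then $|\zeta|>\|a[S]\|$. Otherwise Theorem \ref{thmrefl} applies to $b_0=a_0-\zeta I$ and $b_j=\nu^{-1/2}a_i$ for $j\in I_i$. In both cases $\zeta\notin\spec(a[S])$.
\end{proof}

\subsection{The sensing matrices}

\begin{thm}\label{thmrip}
For every $0<\eps<1$ there is a constant $C$ with the following property. Let $l\geq2$, $d\geq l^C$, $n=ld$ and $\eps n\leq m\leq n$. Then there is an explicit matrix $A\in\R^{m\times n}$ that satisfies \eqref{main} for all $K\leq m/d$ and all block $K$-sparse $x$. In particular, if $\xi=\sqrt{Kd/m}+\eps<1$, the block-RIC of $A/\sqrt{1+\xi^2}$ satisfies
\begin{equation}\label{ric}
\delta_K\leq\frac{2\xi}{1+\xi^2}.
\end{equation}
\end{thm}

\noindent\textbf{Remark 2.} If $Kd>m$, every matrix annihilates a nonzero block $K$-sparse vector. So the range of $K$ in which the lower bound in \eqref{main} is positive is optimal as $\eps\to0$. We do not claim that the Gaussian value $\sqrt{Kd/m}$ is the best possible among all matrices. Blocks of unequal lengths $d_i\leq d$ are covered by deleting columns.

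\begin{proof}
Let $\alpha=m/n$, $u=\lceil100/\eps^3\rceil$ and $v=\lfloor\alpha u\rfloor-1$. Take $V_1,\ldots,V_r$ on $\R^l\otimes\R^D$ from Lemma \ref{average}, with $5\eta=1/u$. For $c\in\Z/u\Z$, let $Q_c:\R^u\to\R^v$ select the $v$ cyclically consecutive coordinates starting at $c$. Then $\sum_cQ_c^*Q_c=vI$ and $\sum_cQ_cQ_c^*=uI$.

Let $B_1,\ldots,B_{ru}$ be the matrices $(rv)^{-1/2}V_j\otimes Q_c$. Their columns are grouped into $l$ blocks according to the factor $\R^l$. For $T\subseteq[l]$ with $|T|=K\leq m/d$, let $B_{i,T}$ consist of the column blocks indexed by $T$. Since $K/l\leq\alpha$ and $\alpha\geq\eps$,
\begin{equation}\label{var}
\sum_iB_{i,T}^*B_{i,T}=I,\qquad
\Big\|\sum_iB_{i,T}B_{i,T}^*\Big\|\leq\frac{K/l+1/u}{\alpha-2/u}\leq\frac{Kd}{m}+\frac{\eps^2}{4}.
\end{equation}

Take $S_1,\ldots,S_{ru}$ from Theorem \ref{thmsemi}, with $k=2lDu$ and accuracy $\eps^2/32$, and define
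\[
A^0=\sum_iB_i\otimes S_i .
\]
This matrix has $l$ column blocks of some length $d_0=l^{O(1)}$, and it has $(v/u)ld_0$ rows. The free counterpart of its submatrix $A_T^0=\sum_iB_{i,T}\otimes S_i$ is
\[
A_T^s=\sum_iB_{i,T}\otimes\ell_i+\sum_iB_{i,T}\otimes\ell_i^* .
\]
By \eqref{var}, the first sum is an isometry and the second has norm at most $\sqrt{Kd/m}+\eps/2$. So every $t_0\geq0$ with $t_0^2\in\spec((A_T^s)^*A_T^s)$ satisfies $|t_0-1|\leq\sqrt{Kd/m}+\eps/2$.

For any bounded operator $X$, a Schur complement shows that $\zeta\geq0$ belongs to the spectrum of
\[
\begin{pmatrix}I&X^*\\X&-I\end{pmatrix}
\]
if and only if $\zeta^2-1\in\spec(X^*X)$. For $X=A_T^0$, this matrix has the form $a[S]$ with Hermitian contractions $a_i$ of size at most $k$. Let $t\geq0$ with $t^2\in\spec((A_T^0)^*A_T^0)$. Theorem \ref{thmsemi} gives a $t_0$ as above such that
\[
\Big|\sqrt{1+t^2}-\sqrt{1+t_0^2}\Big|\leq\eps^2/32 .
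\]
As $t_0\leq3$, we get $|t-t_0|^2\leq|t^2-t_0^2|\leq\eps^2/4$. Thus $|t-1|\leq\sqrt{Kd/m}+\eps$.

Finally choose $C$ so that $d\geq ud_0$. Form $A^0\otimes I_{\lceil d/d_0\rceil}$ and delete columns until each block has length $d$. The number of rows is at most $(v/u)(1+1/u)n\leq m$. Adding zero rows gives $A$. These operations preserve \eqref{main}, and \eqref{ric} follows by squaring.
\end{proof}

\subsection{Recovery of block sparse signals}

\begin{thm}\label{thmrec}
For every $0<\eps<1$ there is a constant $C$ such that, for $l\geq2$, $d\geq l^C$, $n=ld$ and $\eps n\leq m\leq n$, one explicit matrix $A\in\R^{m\times n}$ has the following properties for all $K$ and all block $K$-sparse $x$.
\begin{itemize}
\item[\rm(i)] If $m\geq(2+\eps)Kd$ and $y$ is given by \eqref{model}, every minimizer $\hat x$ of $\|y-A\hat x\|_2$ among block $K$-sparse vectors satisfies $\|\hat x-x\|_2\leq20\|e\|_2/\eps$.
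\item[\rm(ii)] If $m\geq43Kd$, mixed $\ell_2/\ell_1$ minimization recovers $x$ from $y=Ax$.
\item[\rm(iii)] If $\eps K\leq N\leq K$ and
\[
m\geq(1+\eps)\Big(\sqrt{K/N}+\sqrt{K/N+1}\Big)^2(NK+1)d,
\]
then a multiple of $A$ satisfies \eqref{CGcond}, and BOMMP recovers $x$ from $y=Ax$.
\end{itemize}
\end{thm}

\noindent\textbf{Remark 3.} The factor $2$ in (i) is optimal. If $2K\leq l$ and $m<2Kd$, every matrix maps two distinct block $K$-sparse signals to the same vector. The decoder in (i) is not claimed to be efficient, whereas those in (ii) and (iii) are.

\begin{proof}
Apply Theorem \ref{thmrip} with a sufficiently small $\eps'\leq\eps/15$, depending only on $\eps$.

In case (i), the lower constant in \eqref{main} for order $2K$ is at least $1-\sqrt{2/(2+\eps)}-\eps'\geq\eps/10$. Since $\|A(\hat x-x)\|_2\leq2\|e\|_2$, the bound follows.

Rescaling $A$ does not affect either algorithm in the remaining cases, so we may use \eqref{ric}. The function $2\xi/(1+\xi^2)$ is increasing on $[0,1]$. At $\xi=\sqrt{2/43}$ it is less than $0.413<\sqrt2-1$. Hence (ii) follows from \cite{EM}.

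For (iii), put $\xi_0=\sqrt{K/N+1}-\sqrt{K/N}$. Then $\xi_0\geq\sqrt\eps/3$ and
\[
\frac{2\xi_0}{1+\xi_0^2}=\frac1{\sqrt{K/N+1}} .
\]
The hypothesis on $m$ gives
\[
\sqrt{(NK+1)d/m}+\eps'\leq\frac{\xi_0}{\sqrt{1+\eps}}+\eps'<\xi_0 .
\]
So \eqref{CGcond} holds after rescaling, and recovery follows from \cite[Theorem 3.3]{CG}.
\end{proof}

\end{document}
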